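# Exact Thompson Sampling for the MNL-Bandit: Every Fixed Smooth Prior Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling (TS) for the MNL-Bandit in its exact form. Before each customer, the seller draws all $N$ preference weights from their joint posterior and offers the best set of at most $K$ items for that draw. Known worst-case guarantees concern modified samplers, and the exact sampler has been viewed as the ideal that they approximate. We show that it has no comparable guarantee. For large $N$, every $4\le K\le N/2$, and every prior with a continuous positive density, however correlated, its worst-case regret is at least $\exp(N/\log^{22}N)\sqrt T$ for all large horizons $T$. The optimal rate is $\sqrt{NT}$ up to logarithms. For i.i.d. priors, $K=2$ and $N=O(\log T)$ already give regret $T^{1-\eta}$. A prior tuned to the horizon restores polynomial dependence on $N$.

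## 1. Introduction.

For the classical multi-armed bandit, sampling from the exact posterior of a standard prior is nearly optimal even in the worst case [3]. An arm can be underestimated only through its own bad luck, and the spread of its posterior is wide enough to correct this.

In the MNL-Bandit a seller shows several items at once, and each customer picks at most one according to a multinomial logit (MNL) model. This is a basic model for retail assortments and advertising slates. Since the items compete for the same customer, the likelihood couples their parameters.

Agrawal, Avadhanula, Goyal and Zeevi [1] designed a near-optimal variant of TS for this problem. It repeats each assortment until a customer buys nothing, keeps a separate posterior for each item, and correlates the draws by hand. They describe the joint posterior as what one would ideally maintain, and they read their experiments as evidence for the benefit of joint priors. This leaves a basic question: *is TS with the true joint posterior near-optimal, at least for a well-chosen prior?*

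We show that it is not, for any smooth prior chosen without knowledge of the horizon. The joint posterior passes estimation errors between items that were displayed together. Many small selection biases can therefore accumulate on one good item, which is then withheld for a time nearly exponential in $N$. The modifications in [1] thus protect against a statistical failure of exact TS, in addition to simplifying computation.

## 2. Problem Formulation.

There are $N$ items with known rewards $r_i\in[0,1]$ and unknown weights $v_i>0$. The outside option $0$ has weight $v_0=1$. In period $t$ the seller offers a set $S_t$ with $|S_t|\le K$ and observes a choice $c_t$. When $S$ is offered, option $i\in S\cup\{0\}$ is chosen with probability
$$p_i(S,v)=\frac{v_i}{1+\sum_{j\in S}v_j},$$
and $p_i(S,v)=0$ for all other $i$. Put $R(S,v)=\sum_{i\in S}r_ip_i(S,v)$ and $\lambda(v)=\max_{|S|\le K}R(S,v)$. The regret is
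$$\mathrm{Reg}(T,v)=\mathbb E\sum_{t=1}^T\big(\lambda(v)-R(S_t,v)\big).$$

For every real $x$,
$$\Big(1+\sum_{i\in S}v_i\Big)\big(R(S,v)-x\big)=\sum_{i\in S}v_i(r_i-x)-x.\tag{1}$$
We call $v_i(r_i-x)$ the *margin* of item $i$ at $x$. By (1), a feasible set $S$ is optimal exactly when it has the largest total margin at $x=R(S,v)$.

**Outline.** Section 3 discusses earlier work, Section 4 describes the algorithm, and Section 5 states the results and the main lemmas. Complete proofs are in the appendices.

## 3. Related Work and Overview of Contribution.

When all $v_i\le1$, regret $\tilde O(\sqrt{NT})$ is attained by an upper confidence bound (UCB) policy [2] and by the modified sampler of [1]. Chen and Wang [6] proved an $\Omega(\sqrt{NT})$ lower bound for $K\le N/4$. For exact posterior sampling in MNL and other structured models, the guarantees we know of are Bayesian [17, 18, 25] or have instance-dependent constants [9]. Approximations to the joint posterior are discussed in [19].

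The closest negative results are those of Hamidi and Bayati [10] for linear bandits and of Zhang and Combes [22] for semi-bandits. Both treat particular priors and specially constructed action sets. The idea of stacking many small biases in one direction is due to [10]. Zhang and Combes raised the question of whether another prior would help, and later obtained polynomial regret with a boosted Gaussian sampler [23]. Their examples do not apply to a plain cardinality constraint, where TS with independent feedback is asymptotically optimal [12]. Baek, Dinev and Lykouris [4] show that TS can be far from optimal in a different, Bayesian model of new products.

Adaptive sampling is known to bias sample means downward [16, 20]. Chen and Lu [7] relate counts to sample means under UCB by linearizing the equality of indices, and Wang, Chen and Lu [21] compute the resulting bias for tied arms. We use the same linearization, after proving that TS with many tied arms nearly equalizes an index. With a fixed number of tied arms its allocation remains random [11]. Our local scaling follows [13]. The mechanism behind our second theorem is the incidental parameter problem of Neyman and Scott [15].

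**Our Contributions.** Theorem 1 gives a nearly exponential lower bound under the ordinary cardinality constraint, with capacity as small as four. It holds simultaneously for all smooth priors, including correlated and optimistic ones, because the bias is created by the algorithm's own selections after the prior has been forgotten. Theorem 2 gives nearly linear regret for i.i.d. priors with capacity two. Proposition 3, which uses known methods, shows that the horizon-independence of the prior in Theorem 1 cannot be dropped.

## 4. Algorithm.

### 4.1 TS with the exact joint posterior.

Let $\pi$ be a prior on $(0,\infty)^N$. In each period $t$, *exact TS* performs three steps.

- (a) *Posterior sampling.* Draw $\mu$ from the law proportional to $\pi(d\mu)\prod_{s<t}p_{c_s}(S_s,\mu)$.
- (b) *Subset selection.* Offer a set $S_t$ that maximizes $R(S,\mu)$ over $|S|\le K$.
- (c) *Update.* Observe $c_t$.

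To describe the posterior, fix a reference vector $v$ and a scale $n$, and write $\delta=\sqrt n(\log\mu-\log v)$. With sums over past periods and $p_i=p_i(S_s,v)$, define for items $i,j$
$$M_i=\frac1{\sqrt n}\sum_s(\mathbb 1\{c_s=i\}-p_i),\qquad D_i=\frac1n\sum_sp_i,\qquad A_{ij}=\frac1n\sum_sp_ip_j .$$
We call $D_i$ the *information* on item $i$. Let $D=\mathrm{diag}(D_i)$ and $J=D-A$. The following Bernstein–von Mises statement is proved in Appendix A.

**Lemma 1 (Normal approximation).** *Fix $N$ and $\kappa>0$. Let $v\to v^\circ$ as $n\to\infty$, and suppose that $\pi$ has a continuous positive density near $v^\circ$. Then the total variation distance between the posterior of $\delta$ and $\mathcal N(J^{-1}M,J^{-1})$ tends to zero, uniformly over histories with at most $n/\kappa$ periods, $\|M\|\le1/\kappa$ and $J\succeq\kappa I$.*

### 4.2 Challenges and key ideas.

**Errors pass between items.** The mean $\bar\delta=J^{-1}M$ satisfies
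$$D_i\bar\delta_i=M_i+\sum_jA_{ij}\bar\delta_j.\tag{2}$$
Since $A_{ij}\ge0$, an item is underestimated if the items once displayed with it are underestimated.

**The winner's curse.** Suppose that a target item is displayed while $m$ identical items compete for another slot. The winners are somewhat overestimated. If the target is withdrawn and the competition continues, their estimates fall, and by (2) they pull down the estimate of the absent target. We show that the total effect is $\sqrt m/\mathrm{polylog}(m)$ posterior standard deviations.

**Steering.** TS chooses its own assortments, so this sequence cannot simply be imposed. We include an item whose estimation noise dominates the sampled optimal revenue, and hence decides the ranking of the other items. Prescribing that noise costs only a factor $e^{-\mathrm{polylog}(m)}$ in probability.

## 5. Regret Analysis.

The following is the assumption under which [1] obtains regret $\tilde O(\sqrt{NT})$.

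**Assumption 1.** $v_i\le1$ for every item $i$.

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. For $N\ge N_0$ and $4\le K\le N/2$, there are rewards $r\in[0,1]^N$ and a point $v^\circ\in(0,1)^N$ such that, for every prior with a continuous positive density near $v^\circ$ and all sufficiently large $T$, exact TS satisfies*
$$\sup_{v\text{ satisfying Assumption 1}}\mathrm{Reg}(T,v)\ \ge\ \exp\!\Big(\frac N{\log^{22}N}\Big)\sqrt T .$$

The prior may depend on $N$, $K$ and $r$, but not on $T$. The theorem covers the Beta prior of [1], the uniform prior, Dirichlet priors on the normalized weights, and all nondegenerate multivariate log-normal priors. The proof uses the sampler only through Lemma 1. It therefore also applies to the Laplace approximation at the maximum likelihood estimate, and it is unaffected by an initial exploration period of fixed length.

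**Theorem 2.** *Let $K=2$ and $\pi=\nu^{\otimes N}$, where $\nu$ is atomless with support $[0,\bar v]$ and $1\le\bar v\le\infty$. For every $\eta>0$ there is a constant $C$ such that, for all large $T$ and all $N\ge C\log T$, exact TS has $\mathrm{Reg}(T,v)\ge T^{1-\eta}$ on some instance. Its rewards are $1$ and $2/5$, and its weights take three values in $(0,\bar v)$ that depend only on $\nu$.*

When $\bar v=1$, as for the uniform prior, this instance satisfies Assumption 1.

**Proposition 3.** *Let $T\ge N\ge2$, and let $\pi$ have density proportional to $\exp(\sqrt T\lambda(\mu)/K)$ on $(0,1]^N$. Under Assumption 1, exact TS has regret $O(KN\sqrt T\log T)$.*

Theorem 2 and Proposition 3 are proved in Appendices C and D.

### 5.1 Proof Sketch.

We set up the proof of Theorem 1 here and complete it in Appendix B.

**The instance.** Put $m=N-K-1$, so that $K-4\le m$ and $N\le3m$. Let
$$b=\sqrt{2\log m},\qquad w=b^{-20},\qquad\varphi=m^{-2},\qquad\theta=m^{-40}.$$
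Define $\lambda^\circ$ by $\lambda^\circ=\varphi(1-\lambda^\circ)+(2K-5)\theta$. The table specifies $v^\circ$ and, through the margins, rewards in $(\lambda^\circ,1]$.

| Items | Weight $v_i^\circ$ | Margin at $\lambda^\circ$ |
|---|---|---|
| flagship $f$ | $\varphi$ | $\varphi(1-\lambda^\circ)$ |
| $K-4$ bystanders | $w/m$ | $2\theta$ |
| $h,h'$ | $w$ | $\theta$ |
| pool $\mathcal P$ of $m$ items | $2w$ | $\theta$ |
| $g$ | $3w$ | $\theta$ |
| target $a$ | $4w$ | $\theta$ |

Items with margin $\theta$ are *contenders*. A set is *admissible* if it consists of $f$, all bystanders and three contenders. By (1), these are exactly the optimal sets at $v^\circ$, and they earn $\lambda^\circ$. Let $S^\circ$ be the admissible set with contenders $g,h,h'$.

**Scales.** Define
$$\Lambda=\frac m{2w},\qquad\tau_0=m^{-8},\qquad\tau_{\max}=\exp\Big(\frac{w^2m}{32b^2}\Big),\qquad n=\frac T{\Lambda\tau_{\max}}.$$
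Period $t$ occurs at *time* $\tau=t/(\Lambda n)$. The *duration* of a set of periods is its size divided by $\Lambda n$. We write $D_i(\tau)$ and $M_i(\tau)$ for the values at time $\tau$. Put
$$\Gamma=\frac{w\varphi(1-\lambda^\circ)}\theta,\qquad H=\frac{b^3\Gamma}{\sqrt{\varphi\Lambda}}\in[m^{38},m^{39}].$$
The reference instance $v$ equals $v^\circ$, except that pool weights are multiplied by $e^{-H/\sqrt n}$. Let $P$ be the law of the run on $v$.

**Lemma 2 (Reduction).** *For large $m$ and then large $T$, either some instance satisfying Assumption 1 has regret at least $e^{m/5}\sqrt T$, or both of the following hold:*

1. *Under $P$, the expected number of inadmissible offers is at most $n^{3/4}$.*
2. *$P(\min_iD_i(\tau_0)\le e^{-m})\le1/m$.*

From now on we consider only horizons for which both statements hold.

**The steering law.** Let $\chi(\tau)$ take the values below and be linear in between. The last column lists the contenders that we will show are offered, with $j$ a varying pool item.

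| Time | $\chi$ | Contenders offered |
|---|---|---|
| $[0,w]$ | $0$ | |
| $[2w,3w]$ | $b^4$ | $h,h',j$ |
| $[4w,1]$ | $-b^4$ | $a,g,j$ |
| $[1+w,2]$ | $b^4$ | $h,h',j$ |
| $[2+w,m^{82}]$ | $b^2$ | $g,h,h'$ |

Put $\psi(\tau)=\sqrt{\varphi\Lambda\tau}\,\chi(\tau)$, and keep $\psi$ constant after time $m^{82}$. The law $Q$ is obtained from $P$ by changing only the customers. In each period with an admissible offer, probability $\sqrt n$ times that period's increment of $\psi$ is moved from the outside option to $f$. This shift is of order $n^{-1/2}$, so $Q$ is well defined for large $n$. For $i\ne f$, $M_i$ is a martingale under $Q$.

Throughout, $m$ is large and fixed while $n\to\infty$. A term $o_n(1)$ vanishes as $n\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and have absolute constants. An event holds *with high probability* (w.h.p.) if the $\limsup_n$ of its failure probability under $Q$ is bounded by a function of $m$ that tends to zero.

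**Lemma 3 (Steering).** *W.h.p., $D_i(2\tau_0)\ge m^{-58}$ for all $i\ne f$. Up to time $2$, the offers follow the table except for a duration at most $1/m$, and two or more pool items are offered together for a duration at most $3\tau_0$.*

Let $\hat\tau$ be the first time at which the periods after time $2+w$ that do not offer $S^\circ$ reach duration $w$. If there is no such time, let $\hat\tau=\tau_{\max}$. The next lemma is the central estimate. It sums the errors $M_j/D_j$ of the pool items, weighted by their information at the time when the target is withdrawn.

**Lemma 4 (Winner's curse).** *W.h.p., uniformly over $2\le\tau\le\hat\tau$,*
$$\sum_{j\in\mathcal P}D_j(1)\frac{M_j(\tau)}{D_j(\tau)}=-\big(\sqrt2-1+o(1)\big)\frac mb .$$

Through (2), this lowers the estimate of the target by about $w\sqrt m/b$ standard deviations. The offers of $S^\circ$ contain neither the target nor the pool, so they do not repair the error.

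**Lemma 5 (Exclusion of the target).** *W.h.p., $D_a(\tau_{\max})\le3m$.*

Finally we raise $v_a$ by an amount too small to detect. The target is then needed for optimality, yet it is almost never offered.

## 6. Conclusion.

Exact TS has no worst-case guarantee of the form $\mathrm{poly}(N)\sqrt T$ for the MNL-Bandit under any fixed smooth prior. Theorem 1 is an impossibility result rather than a prediction about typical instances: its threshold $N_0$ is very large, and we have not quantified the horizon. It remains open whether the theorem extends to $K\in\{2,3\}$, and whether some horizon-dependent prior attains $\tilde O(\sqrt{NT})$.

## Appendix A. Normal approximation of the posterior.

*Proof of Lemma 1.* With $\delta_0=0$, the log-likelihood ratio of $\mu$ to $v$ is
$$\mathcal L(\delta)=\sum_s\Big[\frac{\delta_{c_s}}{\sqrt n}-\log\sum_{i\ge0}p_i(S_s,v)e^{\delta_i/\sqrt n}\Big].$$
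It is concave and vanishes at zero. By Taylor's theorem it equals $M^\top\delta-\frac12\delta^\top J\delta+o_n(1)$ on bounded sets, uniformly over the stated histories. Hence $\mathcal L(\delta)\le-\|\delta\|$ on a sphere whose radius depends only on $\kappa$. By concavity, the same bound holds outside that sphere.

On a fixed neighborhood of $\log v^\circ$, the prior density of $\log\mu$ is bounded. Its value at $\log v+\delta/\sqrt n$ converges to a positive constant, locally uniformly in $\delta$. The neighborhood thus contributes order $n^{-N/2}$ to the normalizing integral, while its complement contributes at most $e^{-c\sqrt n}$. Domination by a multiple of $e^{-\|\delta\|}$ gives uniform convergence in total variation. ∎

## Appendix B. Proof of Theorem 1.

### B.1 Changes of measure.

Fix an item $i$ and a number $\Delta>0$ independent of $n$, with $\Delta\ge2H$ if $i\in\mathcal P$. Obtain $v'$ from $v$ by multiplying $v_i$ by $e^{\Delta/\sqrt n}$, and let $P'$ be the corresponding law. For large $n$, $v'$ satisfies Assumption 1.

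By (1), a set without $i$ earns at most $\lambda^\circ$ under $v'$. An admissible set with $i$ and no other pool item earns at least $\lambda^\circ+\theta\Delta/(4\sqrt n)$. Therefore
$$\text{each period without }i\text{ has regret at least }\theta\Delta/(4\sqrt n)\text{ under }v'.\tag{3}$$
An offered item has $p_i\ge m^{-3}$. So if $D_i\le d$, item $i$ has been offered at most $m^3dn$ times.

The event $\{D_i(\tau)\le d\}$ is determined by the history stopped at time $\tau$ or when $D_i$ first exceeds $d$. Bound the relative entropy of each period by the $\chi^2$ divergence. The change from $v$ to $v'$ contributes $O(\Delta^2p_i/n)$ per period. Steering contributes in total
$$O\Big(\frac1{\varphi\Lambda}\int\psi'(\tau)^2d\tau\Big)=O(b^8/w)=O(b^{28}).$$
For the stopped history we obtain
$$\mathrm{KL}(P\|P')=O(\Delta^2d),\qquad\mathrm{KL}(Q\|P')=O(\Delta^2d+b^{28}).\tag{4}$$
For the whole history, $\mathrm{KL}(Q\|P)=O(b^{28})$. We will use the standard inequality, valid for any two laws,
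$$Q(E)\log\frac1{P'(E)}\le\mathrm{KL}(Q\|P')+\log2.\tag{5}$$

*Proof of Lemma 2.* Under $v$, the gaps of inadmissible sets stay bounded away from zero as $n\to\infty$. If statement 1 fails, the regret is thus at least a constant times $n^{3/4}$, which eventually exceeds $e^{m/5}\sqrt T$.

If statement 2 fails, some $i$ has $P(D_i(\tau_0)\le e^{-m})\ge1/(3m^2)$. Take $\Delta=e^{m/3}$. By (4) and Pinsker's inequality, this event has $P'$-probability at least $1/(4m^2)$. On it, at least $\tau_0\Lambda n/2$ periods omit $i$. By (3), the regret is at least $e^{m/4}\sqrt n\ge e^{m/5}\sqrt T$. ∎

### B.2 The posterior on typical histories.

We use two consequences of Kolmogorov's maximal inequality.

- If the predictable variation of a martingale is at most $V$ w.h.p., then its maximum absolute value is at most $b\sqrt V$ w.h.p.
- The duration of a family of adapted events differs from the time integral of their conditional probabilities by $o_n(1)$ in probability, uniformly in time.

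Let $\xi_i=M_i/\sqrt{D_i}$. For $i\ne f$, the martingale $M_i$ has increments at most $n^{-1/2}$ and predictable variation at most $D_i$. Freedman's inequality [8] bounds the probability that $|M_i|\ge x$ while $D_i\le V$ by $2\exp(-x^2/(2V+2xn^{-1/2}))$. For fixed $d,y>0$ and large $n$, this gives
$$Q\big(|\xi_i|>y\text{ at some time when }d\le D_i\le2d\big)\le2e^{-y^2/5}.\tag{6}$$
The same bound holds for the martingale part of $M_f$.

By Lemma 2 and (5), w.h.p. there are at most $n^{7/8}$ inadmissible offers. The drift of $M_f$ is then $\psi+o_n(1)$, and $D_f=(1+O(w))\varphi\Lambda\tau$ for $\tau\ge\tau_0$. Since $Q=P$ until time $w$, w.h.p. every $D_i$ lies in $[e^{-m},e^m]$ from time $\tau_0$ onward. Apply (6) with $y=3b$ to the $O(m^2)$ pairs of an item and a dyadic range. W.h.p., at all times $\tau\ge\tau_0$,
$$|\xi_i|\le3b\ \ (i\ne f),\qquad|\xi_f|\le2b^4,\qquad|\xi_f-\chi|\le4b\ \text{ if }\tau\le m^{82}.\tag{7}$$
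We work on these events from now on.

Put $B=D^{-1/2}AD^{-1/2}$. Admissible sets have total weight at most $10w+\varphi$, so row $i$ of $A$ sums to at most $11wD_i$. Hence $0\preceq B\preceq11wI$. Since $A_{fj}\le\varphi D_j$, we also have $\sum_jB_{fj}^2\le\varphi$.

Lemma 1 now applies. Up to $o_n(1)$ in total variation, the standardized draw $z=D^{1/2}\delta$ is Gaussian with covariance $(I-B)^{-1}$ and mean $\bar z=\xi+B\bar z$. The covariance lies between $I$ and $(1+12w)I$, and
$$\|\bar z\|=O(b\sqrt m),\qquad\|\bar z-\xi\|=O(wb\sqrt m),\qquad|\bar z_f-\xi_f|\le1.\tag{8}$$

Call a draw *typical* if $\|z\|\le m$ and, when $\tau\le m^{82}$, also $|z_f-\chi|\le b^2/2$. By Gaussian tail bounds, the two conditions fail with conditional probability at most $e^{-m}$ and $m^{-90}$ respectively.

### B.3 Steering the offers.

Suppose $\|z\|\le m$. Then $\mu\to v^\circ$ uniformly, so the offered set $S$ is admissible for large $n$. Put $\ell=(w/\theta)\sqrt n(\lambda(\mu)-\lambda^\circ)$. Let $H_i=H$ for pool items and $H_i=0$ otherwise. Expanding the margins $\mu_i(r_i-\lambda(\mu))$ shows that $S$ contains the three contenders with the largest values of
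$$\delta_i-H_i-(v_i^\circ/w)\,\ell+o_n(1).\tag{9}$$
Pool items are ranked exactly by $\delta_j$, since they have the same reward. Applying (1) at $x=\lambda^\circ$ gives
$$\Big(1+\sum_{i\in S}v_i^\circ\Big)\ell=\Gamma\delta_f+w\sum_{i\in S\setminus f}\omega_i(\delta_i-H_i)+o_n(1),\tag{10}$$
where $\omega_i=1$ for contenders and $\omega_i=2$ for bystanders. In particular, if $|\delta_i|\le m^{30}$ on $S\setminus f$, then
$$\ell=(1+O(w))\frac{Hz_f}{b^3\sqrt\tau}+O(m^{31})+O(wH)\,\mathbb 1\{S\cap\mathcal P\ne\emptyset\}.\tag{11}$$

The terms $-H_i-(v_i^\circ/w)\ell$ in (9) give the following rankings, each with gaps of at least $H/2$.

- If $\ell\le-2H$, the order is $a$, then $g$, then the pool, then $h,h'$.
- If $\ell\ge2H$, the order is $h,h'$, then the pool, then $g$, then $a$.
- If $|\ell|\le H/4$, the pool is last.
- For every $\ell$, either both $h,h'$ or both $a,g$ are ahead of the pool.

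*Proof of Lemma 3.* Call an item $j\ne f$ *scarce* while $D_j<m^{-54}$. In admissible periods, an offered item other than $f$ gains information at rate at least $1/4$ per unit of time. So the periods that offer a scarce item have duration at most $12m^{-53}+o_n(1)$.

Consider a time in $[\tau_0,2\tau_0]$. Let $i$ minimize $D_i$ over $i\ne f$, and suppose $D_i<m^{-58}$. We show that a scarce item is offered with conditional probability at least $m^{-43}$. This is immediate if $i$ is a bystander, so let $i$ be a contender.

By (7) and (8), $|\bar z_f|\le5b$. For $X=\max_{j\ne f}|\bar\delta_j|$, equation (2) and the bound $B_{jf}\le1/m$ give
$$X\le(3b+1)/\sqrt{D_i}+11wX.$$
Hence $|\bar z_i|\le4b$. Consider the event that $\|z\|\le m$, $z_i\in[1,2]$ and $|z_f|\in[1,2]$, with $z_f$ positive if $i\in\{h,h'\}$ and negative otherwise. On this unit square, the Gaussian density of $(z_i,z_f)$ is at least $e^{-21b^2}/(4\pi)$. The event therefore has probability at least $m^{-43}$.

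Suppose that this event occurs and $S$ contains no scarce item. Then $|\delta_j|\le m^{28}$ on $S\setminus f$, whereas $\delta_i\ge m^{29}$. By (11), $|\ell|\ge2H$ and $\ell$ has the sign of $z_f$. In the corresponding ranking, at most two contenders belong to classes ahead of that of $i$. So $i$ beats one of the three contenders in $S$, a contradiction.

If $\min_{i\ne f}D_i(2\tau_0)<m^{-58}$, this argument applies throughout $[\tau_0,2\tau_0]$. Scarce items are then offered for a duration at least $m^{-51}-o_n(1)$, which is impossible. This proves the first claim.

After time $2\tau_0$, the condition $\|z\|\le m$ therefore implies $|\delta_i|\le m^{30}$ for all $i\ne f$. By the fourth ranking, such a draw offers at most one pool item. In the rows of the table with $|\chi|=b^4$, a typical draw has $|\ell|\ge2H$ with the sign of $\chi$, so it gives the listed offer. The bounds on atypical draws finish the proof. ∎

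Lemma 3 and the definition of $\hat\tau$ have the following consequences w.h.p.:
$$\begin{aligned}
\textstyle\sum_{j\in\mathcal P}D_j(\tau)&=m\min\{\tau,2\}+O(wm)&&(\tau\le\hat\tau),\\
D_a(\tau)&=2m+O(wm)&&(1\le\tau\le\hat\tau),\\
D_i(\tau)&\ge v_im/4&&(i\notin\mathcal P,\ \tau\ge5w).
\end{aligned}\tag{12}$$

### B.4 The winner's curse.

*Proof of Lemma 4.* Put $\varepsilon=b^{-1/2}$ and $L=b^{1/8}$. The index $j$ ranges over the pool.

**Step 1: pool items are nearly uncoupled.** Let $\tau\in[5w,2]$. Since $A_{ji}\le v_iD_j$, Cauchy–Schwarz with (8) and (12) gives
$$\sum_{i\notin\mathcal P}A_{ji}|\bar\delta_i|\le D_j\Big(\sum_{i\notin\mathcal P}\frac{v_i^2}{D_i}\Big)^{1/2}\|\bar z\|=O(b^{-9})D_j .$$
For another pool item $j'$, Lemma 3 gives $A_{jj'}\le\min\{D_{j'},3\tau_0m\}$. Hence $\sum_{j'\ne j}A_{jj'}|\bar\delta_{j'}|\le\sqrt{3\tau_0}\,m\|\bar z\|\le m^{-2}$. Also $A_{jj}\le2wD_j$. By (2),
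$$\bar z_j=\xi_j+O\big(b^{-9}(1+\sqrt{D_j})\big)\qquad\text{whenever }D_j\ge1/m.\tag{13}$$

**Step 2: TS nearly follows an index.** Apply (6) with $y=L$ to $O(\log m)$ dyadic ranges, and then use Markov's inequality. W.h.p., all but $wm$ pool items satisfy
$$|\xi_j|\le L\quad\text{throughout }[2\tau_0,\hat\tau].\tag{14}$$
At the start of a period $t$ with time in $[5w,2]$, let $\Theta_t$ be the $\lceil2wm\rceil$-th largest of the numbers $(\xi_j+b-2\varepsilon)/\sqrt{D_j}$. By (12), at least $m/3$ items satisfy both (14) and $D_j\le4$. Hence $\Theta_t\ge b/3$.

By (8), at most $wm$ items have $|\bar z_j-\xi_j|>\varepsilon$. So there is a set $I$ of at least $wm$ items, determined before the draw, with $(\bar z_j+b-\varepsilon)/\sqrt{D_j}\ge\Theta_t$.

Write the Gaussian draw as $z=\bar z+G+G'$, where $G$ is standard normal and $G'$ is centered with variances at most $12w$. Since $e^{-b^2/2}=1/m$, the three inequalities
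$$\max_j|G'_j|\le\varepsilon/2,\qquad\max_jG_j\le b+\varepsilon/2,\qquad\max_{j\in I}G_j\ge b-\varepsilon/2$$
fail with total probability at most
$$2me^{-\varepsilon^2/(96w)}+e^{-\sqrt b/2}+\exp\big(-cwe^{\sqrt b/2}/b\big)\le w,$$
where $c>0$ is absolute. When they hold, the pool item $j$ with the largest draw satisfies $\Theta_t\sqrt{D_j}\le\bar z_j+b+\varepsilon$. If $D_j\ge1/m$, then (13) and $\Theta_t\ge b/3$ first give $D_j=O(1)$, and then
$$\Theta_t\sqrt{D_j}\le\xi_j+b+2\varepsilon.\tag{15}$$

Call a period *regular* if its time lies in $[5w,1]\cup[1+w,2]$, its offer follows the table, and its pool item satisfies (15). All other periods up to $\hat\tau$ are *irregular*. Let $D_j^{\rm irr}$ and $M_j^{\rm irr}$ be the contributions of irregular periods. Offers of pool items with $D_j<1/m$ add at most $1+o_n(1)$ to the total pool information. The remaining irregular periods in which a pool item is offered have duration $O(w)$. Thus, w.h.p.,
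$$\sum_jD_j^{\rm irr}(\hat\tau)=O(wm).\tag{16}$$

Regularity is decided before the customer chooses, so each $M_j^{\rm irr}$ is a martingale. Stop these martingales if the bound in (16) is exceeded. By Kolmogorov's inequality, the expected number that ever exceed $b^{-2}$ in absolute value is $O(b^4wm)$. Call $j$ *good* if it satisfies (14) and
$$D_j^{\rm irr}(\hat\tau)\le b^{-4},\qquad\sup_{\tau\le\hat\tau}|M_j^{\rm irr}|\le b^{-2}.$$
W.h.p., all but $O(b^{-15}m)$ pool items are good.

**Step 3: the indices equalize.** Fix $s\in\{1,2\}$. Let $\Theta$ be the minimum of $\Theta_t$ over times in $[5w,s]$, attained at $t^*$. Put
$$U=U_s=b/\Theta\le3,\qquad e_j=\xi_j+b-\Theta\sqrt{D_j}.$$
By (7) and (15), a regular offer of $j$ before time $s$ has $e_j\ge-2\varepsilon$ and $\sqrt{D_j}\le5U$. Therefore $D_j(s)\le25U^2+D_j^{\rm irr}(s)+o_n(1)$. Summing over $j$ and using (12) gives $U\ge1/6$.

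The same bound gives $\max_jD_j(s)=O(wm)$. With (7), it also shows that every set $\mathcal B$ of $O(b^{-15}m)$ pool items satisfies, throughout $[5w,s]$,
$$\sum_{j\in\mathcal B}D_j=O(b^{-15}m),\qquad\sum_{j\in\mathcal B}(|M_j|+M_j^2)=O(b^{-13}m).\tag{17}$$

Every good item has $e_j\ge-3\varepsilon$ throughout $[5w,s]$. Indeed, a violation requires $\sqrt{D_j}\ge U/2$, so the item has had a regular offer. At the last such offer, $e_j\ge-2\varepsilon$. Since then $D_j$ has changed by $O(b^{-4})$ and $M_j$ by $O(b^{-2})$. So $e_j$ has changed by $O(b^{-2})$, which is less than $\varepsilon$.

At $t^*$, all but $2wm$ items have $e_j\le2\varepsilon$. Let $\mathcal G$ be the set of good items with this property for both values of $s$. Its complement satisfies (17). Because $D_j$ is nondecreasing, every $j\in\mathcal G$ has
$$|\sqrt{D_j}/U-1|\le2L/b\quad\text{from }t^*\text{ until time }s.\tag{18}$$

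Now write
$$\sqrt{D_j}\,e_j=M_j+\big(b\sqrt{D_j}-\Theta D_j\big).$$
The bracket is nonincreasing after $t^*$, since $\sqrt{D_j}\ge U/2$. The martingale $\sum_jM_j$ is $O(b\sqrt m)$ up to time $2$ w.h.p. By (17), $\sum_{\mathcal G}M_j=O(b^{-13}m)$ throughout $[5w,2]$. Hence $\sum_{\mathcal G}\sqrt{D_j}\,e_j$, which is at most $O(\varepsilon m)$ at $t^*$, is still at most $O(\varepsilon m)$ at time $s$. Together with $e_j\ge-3\varepsilon$ and (18), this gives
$$\sum_{j\in\mathcal G}|e_j(s)|=O(\varepsilon m).$$

Finally, square the identity $\sqrt{D_j}=U(1+(\xi_j-e_j)/b)$. For $j\in\mathcal G$ we obtain
$$D_j(s)=U_s^2\Big(1+\frac{2M_j(s)}{bU_s}+\frac{\rho_j(s)}b\Big),\qquad\rho_j(s)=-2e_j(s)+O(L^2/b).\tag{19}$$
Here $|M_j(s)|$ and $|\rho_j(s)|$ are $O(L)$, and $\sum_{\mathcal G}|\rho_j(s)|=O(\varepsilon m)$. Equations (12), (17) and (18) give $U_s^2=s+o(1)$.

**Step 4: summing the errors.** We claim that w.h.p.
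$$\sum_jM_j(2)^2=2m+o(m),\qquad\sum_jM_j(1)M_j(2)=m+o(m).\tag{20}$$
The total quadratic variation of the $M_j$ at time $s$ is $(1+O(w))\sum_jD_j(s)+o_n(1)=sm+o(m)$. The difference between $\sum_jM_j^2$ and this variation is a martingale. So is $\sum_jM_j(1)(M_j(\tau)-M_j(1))$ for $\tau\ge1$. Up to time $2$, both have predictable variation at most
$$4\max_jD_j(2)\sum_j\sup_{\tau\le2}M_j^2 .$$
By the inequalities of Doob and Markov, the last sum is at most $bm$ w.h.p. The variation is thus $O(bwm^2)$, and both martingales are $o(m)$. This proves (20). By (17), it also holds with the sums restricted to $\mathcal G$.

Divide the two expansions (19) and use (20):
$$\begin{aligned}
\sum_{\mathcal G}\frac{D_j(1)}{D_j(2)}M_j(2)
&=\frac{U_1^2}{U_2^2}\sum_{\mathcal G}M_j(2)\Big[1+\frac2b\Big(\frac{M_j(1)}{U_1}-\frac{M_j(2)}{U_2}\Big)\Big]+O\Big(\frac{L\varepsilon m}b\Big)\\
&=\big(1-\sqrt2+o(1)\big)\frac mb .
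\end{aligned}$$
All periods after time $2$ are irregular. So for $j\in\mathcal G$, the ratio $M_j/D_j$ changes by only $O(b^{-2})$ up to time $\hat\tau$. By (7) and (17), the items outside $\mathcal G$ contribute at most $3b\sum_{j\notin\mathcal G}\sqrt{D_j(1)}=O(b^{-14}m)$. ∎

### B.5 Excluding the target.

*Proof of Lemma 5.* We first bound $\bar z_a$ at times $\tau\in[m^6,\hat\tau]$. At such times $D_f\ge m^5$, and $D_i\ge\tau/8$ for $i\in S^\circ\setminus f$. By (8),
$$\bar z_a=\xi_a+(B\xi)_a+O(w^2b\sqrt m),\qquad(B\xi)_a=\frac1{\sqrt{D_a}}\sum_iA_{ai}\frac{M_i}{D_i}.$$
Since $A_{ai}\le v_iD_a$, the items outside the pool contribute $o(1)$ to $(B\xi)_a$.

In regular periods before time $1$, the probability $p_a$ has a common value $p=4w(1+O(w))$. In later regular periods it is zero. Hence $A_{aj}=pD_j(1)+O(wD_j^{\rm irr})$ for $j\in\mathcal P$. By (7) and (16),
$$\sum_{j\in\mathcal P}D_j^{\rm irr}\frac{|M_j|}{D_j}\le3b\sum_{j\in\mathcal P}\sqrt{D_j^{\rm irr}}=O(b^{-9}m).$$
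Lemma 4 and (12) now give
$$\bar z_a=-\big(4-2\sqrt2+o(1)\big)\frac{w\sqrt m}b\le-\frac{w\sqrt m}b .$$
The variance of $z_a$ is at most $2$, and $D_a\le3m$. So, except with conditional probability $\tau_{\max}^{-2}+o_n(1)$,
$$\delta_a\le-w/(4b).\tag{21}$$

Consider a typical draw at a time in $[2+w,\hat\tau]$, and assume (21) if $\tau\ge m^6$. We show that it leads to the offer $S^\circ$. By (11), $|\ell|\le H/4$, so no pool item is offered.

If $\tau\le m^6$, then $z_f\ge b^2/2$ and (11) give $\ell\ge m^{34}$. By (9), $a$ ranks behind $g,h,h'$.

If $\tau\ge m^6$, then $|\delta_i|\le3m^{-2}$ on $S^\circ\setminus f$. Also $\Gamma\delta_f\ge-1/m$, because $z_f>0$ until time $m^{82}$ and $|z_f|\le m$ afterwards. If $a$ were offered, (10) would give $\ell\ge-w|\delta_a|-O(1/m)$. The value (9) of $a$ minus that of any of $g,h,h'$ would then be at most $\delta_a+3w|\delta_a|+O(1/m)$. This is negative by (21), a contradiction.

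The remaining draws in $[2+w,\hat\tau]$ have duration at most
$$m^{82}m^{-90}+\tau_{\max}\big(e^{-m}+\tau_{\max}^{-2}\big)+o_n(1)<w.$$
Hence $\hat\tau=\tau_{\max}$ w.h.p., and (12) proves the lemma. ∎

*Proof of Theorem 1.* If the first alternative of Lemma 2 holds, we are done. Otherwise, for large $m$ and $n$, Lemma 5 shows that the event $E=\{D_a(\tau_{\max})\le3m\}$ has $Q(E)\ge1/2$.

Take $i=a$ and $\Delta=m^{-1/2}$ in Section B.1. By (4) and (5), $P'(E)\ge e^{-O(b^{28})}$. On $E$ the target is offered at most $3m^4n\le T/2$ times. Since $T=\Lambda\tau_{\max}n$, (3) gives
$$\mathrm{Reg}(T,v')\ge e^{-O(b^{28})}\,\frac T2\cdot\frac{\theta}{4\sqrt{mn}}\ge\exp\Big(\frac m{64\,b^{42}}-O(b^{28})\Big)\sqrt T .$$
We have $m\ge N/3$ and $b^{42}=(2\log m)^{21}$. The exponent therefore exceeds $N/\log^{22}N$ for large $N$. ∎

## Appendix C. Proof of Theorem 2.

**A concentration fact.** We use a simple case of Berk's theorem [5]. Let outcomes be i.i.d. from a law $P^*$ of full support on a finite set, and let $\Pi_t$ be the posterior in a model $(P_u)$. Suppose that the infimum of $\mathrm{KL}(P^*\|P_u)$ outside a set $I$ exceeds its essential infimum under the prior. Then there is a constant $\kappa>0$ such that, almost surely,
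$$\Pi_t(I^c)\le e^{-\kappa t}\text{ for all large }t,\qquad\text{and hence}\qquad\prod_{t\ge0}\Pi_t(I)>0.\tag{22}$$
To see this, note that the empirical frequencies converge and that all terms $\log P_u(y)$ have the same sign. The log-likelihood is therefore $t(1+o(1))\sum_yP^*(y)\log P_u(y)$, uniformly in $u$. Comparing its integrals over $I^c$ and over near-minimizers gives (22).

**The instance.** There are items $a,h,h'$ with reward $1$, and $N-3$ pool items with reward $2/5$ and a common weight $x$. Let $v_a=1/2$. For $X\sim\nu$, put $q(u)=\mathbb E[X/(1+u+X)]$. Define $x_0\in(0,\bar v)$ by $x_0/(3/2+x_0)=q(1/2)$. Take $x\in(x_0,\bar v)$ and write $q_x=x/(3/2+x)$.

Suppose that $a$ is offered with a *fresh* pool item $j$, meaning one never offered before. Given $\mu_a=u$, integrating out $\mu_j$ gives the outcomes $(j,a,0)$ the law
$$P_u=\Big(q(u),\ (1-q(u))\frac u{1+u},\ \frac{1-q(u)}{1+u}\Big).$$
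With $\mathrm{kl}$ denoting Bernoulli relative entropy, the true law $P^*$ satisfies
$$F(u):=\mathrm{KL}(P^*\|P_u)=\mathrm{kl}(q_x,q(u))+(1-q_x)\,\mathrm{kl}\Big(\frac13,\frac u{1+u}\Big).$$
Since $q'<0$ and $q(1/2)<q_x$, we have $F'>0$ on $[1/2,\infty)$. Also $F(u)\to\infty$ as $u\to0$. So the minimizers of $F$ form a compact subset of $(0,1/2)$.

As $x\downarrow x_0$, we have $F(1/2)\to0$, and the second term of $F$ forces all minimizers toward $1/2$. Fix $x$ so that they lie in an interval $I=(2/5,u_1)$ with $u_1<1/2$. Give $h$ and $h'$ a common weight in $(u_1,1/2)$. Then $\{h,h'\}$ is suboptimal by a constant that depends only on $\nu$.

The margin criterion gives two selection rules.

- (i) If $\mu_h,\mu_{h'}>\max\{\mu_a,2/5\}$, the offer is $\{h,h'\}$. Its revenue exceeds $2/5$, so pool margins are negative.
- (ii) If $\mu_a\in I$, $\mu_h,\mu_{h'}<0.02$, and the largest pool draw is $\mu_j\ge1/2$, the offer is $\{a,j\}$. At the revenue of this set, the margin of $a$ is at least $0.24$. That of $j$ is $\mu_j(0.4-0.6\mu_a)/(1+\mu_a+\mu_j)\in[0.025,0.16]$, and all other margins are smaller.

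Fix a small $\epsilon>0$. We bound from below the probability of a run with three stages. During this run, the posterior of $(\mu_h,\mu_{h'})$ is independent of the other coordinates.

**Stage 1.** For $k_0$ periods, $\{h,h'\}$ is offered and nothing is bought. By (i), this has probability at least a positive constant independent of $N$ and $T$. The posterior of $(\mu_h,\mu_{h'})$ is then proportional to $(1+\mu_h+\mu_{h'})^{-k_0}\nu^{\otimes2}$. Choose $k_0$ so that both coordinates are below $0.02$ with probability at least $1-\epsilon$.

**Stage 2.** For $k$ periods, $a$ is offered with a fresh pool item. Generate the outcomes in advance, i.i.d. from $P^*$, and let $\Pi_t$ be the posterior of $\mu_a$ after $t$ of them. It satisfies (22), with $\kappa$ independent of $\epsilon$. Set $k=\lceil(2/\kappa)\log T\rceil$.

Given $\mu_a\in I$, the pool draws are independent. Fresh items have law $\nu$. Each used item has density at most $C_0=\sup_{u\in I,y}1/P_u(y)<\infty$ relative to $\nu$. A used item therefore has the largest draw with probability at most $kC_0/(N-2-k)$, which is at most $\epsilon$ when $N\ge C\log T$ and $C$ is large. The largest pool draw is below $1/2$ with probability at most $\epsilon$ for large $T$. By (ii), given the outcomes, this stage succeeds with probability at least
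$$(1-3\epsilon)^k\prod_{t<k}\Pi_t(I).$$

**Stage 3.** The set $\{h,h'\}$ is offered in all remaining periods. Again generate the outcomes in advance. The posterior $\Pi'_t$ of $(\mu_h,\mu_{h'})$ satisfies (22) for the set $I'=(u_1,\infty)^2$, while the posterior of $\mu_a$ remains $\Pi_k$. By (i), given the outcomes, this stage succeeds with probability at least
$$\Pi_k(I)^T\prod_{t\ge0}\Pi'_t(I').$$

By the choice of $k$, $\Pi_k(I)^T\to1$ almost surely. Fatou's lemma and (22) show that the whole run has probability at least $c_\epsilon(1-3\epsilon)^k$ for large $T$, with $c_\epsilon>0$ independent of $N$ and $T$. On this run the regret is at least a constant times $T$. Taking $\epsilon$ small relative to $\kappa\eta$ proves the theorem. ∎

## Appendix D. Proof of Proposition 3.

The argument follows the analysis of reward-tilted methods in [14, 24]. Put $\gamma=\sqrt T/K$, where we may assume $K\le N$. Let $L_t(\mu)$ be the likelihood ratio of $\mu$ to $v$ before period $t$. Let
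$$d_t(\mu)=\sum_{s<t}\Big(1-\sum_{i\ge0}\sqrt{p_i(S_s,\mu)p_i(S_s,v)}\Big)$$
be the accumulated squared Hellinger distance. Both $L_t$ and $\sqrt{L_t}\,e^{d_t}$ are nonnegative supermartingales that start at one. For each $t$, with probability at least $1-2/T$, both have integral at most $T$ over $(0,1]^N$.

For any $\mu$, the cube $(1-\frac1{KT})\mu+\frac1{KT}(0,1]^N$ has volume $(KT)^{-N}$. On this cube $L_t\ge L_t(\mu)/(4e)$ and $\lambda\ge\lambda(\mu)-1/T$. On the event above, it follows that
$$\sup L_t\le4eT(KT)^N,\qquad\int L_te^{d_t}\le T\sqrt{\sup L_t},\qquad\int L_te^{\gamma(\lambda-\lambda(v))}\ge\frac{(KT)^{-N}}{4e^2}.$$
The posterior mean of $\exp(d_t-\gamma(\lambda-\lambda(v)))$ is the ratio of the last two integrals. Jensen's inequality gives
$$\mathbb E_{\rm post}\big[\lambda(v)-\lambda(\mu)+d_t(\mu)/\gamma\big]=O(N\log T)/\gamma.\tag{23}$$

For $i\in S$, write $p=p(S,v)$ and $p'=p(S,\mu)$. Then
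$$\sqrt{p_0}\,(\sqrt{\mu_i}-\sqrt{v_i})=\sqrt{\mu_i}\big(\sqrt{p_0}-\sqrt{p'_0}\big)+\big(\sqrt{p'_i}-\sqrt{p_i}\big),$$
and $p_0\ge1/(K+1)$. If item $i$ has been offered $n_i$ times, summing squares gives $(n_i+1)(\mu_i-v_i)^2\le32K(d_t+1)$. Since $|\partial R/\partial v_i|\le1$,
$$\lambda(\mu)-R(S_t,v)\le\sum_{i\in S_t}|\mu_i-v_i|\le\frac{d_t(\mu)+1}\gamma+8\gamma K^2\sum_{i\in S_t}\frac1{n_i+1}.$$
Combining this with the upper bound (23) and summing over $t$ yields
$$\mathrm{Reg}(T,v)\le2+O(NT\log T)/\gamma+8\gamma K^2N(1+\log T)=O(KN\sqrt T\log T).\qquad∎$$
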